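\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[2]{\mathrm{proj}_{#1}^{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Nested action constrained preconditioners and\\
the optimal trade-off between precision and products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preconditioner that is reused along a sequence of nearby positive definite
systems has two costs: the bits needed to store it, and the matrix-vector
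products needed to solve each system. We determine how one is traded for the
other. For matrices of order $n$ and condition number $\kappa$, with $Bn^2$ bits
of storage, the optimal number of products per system is
$\exp\big(\Theta(\sqrt{\ln\kappa/B})\big)$. This holds for
$(\ln\ln\kappa)^2/\ln\kappa\le B\le c\ln\kappa$ when the matrices drift by the
small relative amount $\exp(-\sqrt{B\ln\kappa})$. For larger drifts, up to $1/10$,
the exponent is determined to within a factor $\ln\ln\kappa$. In particular, one
bit per entry is enough to replace the $\sqrt\kappa$ of Conjugate Gradients by
$\exp(O(\sqrt{\ln\kappa}))$, and no use of $O(n^2)$ bits does better. The upper
bound is attained by nesting action constrained quasi-Newton updates and storing
one small, coarsely rounded block per level. The lower bound holds for every
deterministic method and, when $B\ge1$, for every randomized method, even with
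exact products and unlimited computation.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Newton type methods produce long sequences of similar linear systems, whose
matrices are often available only through products with vectors. Gower and
Gondzio~\cite{GG} proposed to carry an estimate of the inverse from one system to
the next, and to correct it with what they call action constrained, or
\texttt{quNac}, updates. They implemented a full memory variant and a limited
memory variant. In their classification experiments the first was usually the
faster, while the largest problems could only be run with the second. This raises
the question of what a given amount of storage is worth.

The two extremes are understood. With nothing stored, a system of condition number
$\kappa$ takes $\Theta(\sqrt\kappa)$ products in high dimension. With a
factorization stored to $O(\ln\kappa)$ bits per entry, it takes $O(1)$ products.
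The usual compromise is to store the factorization in low precision. Standard
perturbation bounds then promise that $B$ bits per entry reduce the condition
number by a factor $2^{O(B)}$. For small $B$ this leaves the $\sqrt\kappa$
essentially intact.

We show that the same bits can be spent far better, and we find the limit of what
they can achieve. Over nearly the whole range between the two extremes, the
optimal storage and the number $T$ of products are related by
\begin{equation}\label{eq:law}
 \boxed{\ (\text{bits stored})\times(\ln T)^2\ \asymp\ n^2\ln\kappa .\ }
\end{equation}

\subsection{Background}

Let $Q$ be a symmetric \emph{reference matrix} of order $n$ with
$\kappa^{-1}I\preceq Q\preceq I$. We wish to solve systems $Q'x=b$ in which $Q'$ is
symmetric and \emph{$\delta$-close} to $Q$, that is,
\[ (1-\delta)Q\preceq Q'\preceq(1+\delta)Q . \]
We call $\delta$ the \emph{drift}. One may think of $Q$ as the first matrix of a
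sequence and of $Q'$ as any later one.

A \emph{scheme} with $B$ bits per entry and $T$ products has two parts. The
\emph{encoder} sees all of $Q$ and writes a string of at most $Bn^2$ bits. The
\emph{solver} receives this string and $b$. It makes at most $T$ adaptively chosen
exact products $v\mapsto Q'v$, and returns an $x$ with
\begin{equation}\label{eq:acc}
 \norm{x-Q'^{-1}b}_{Q'}\le\tfrac12\norm{Q'^{-1}b}_{Q'},
\end{equation}
where $\norm{x}_{Q'}^2=x^TQ'x$. Higher accuracy follows by iterative refinement.
Both parts are arbitrary measurable maps. Neither arithmetic nor the workspace used
during a single solve is charged. A deterministic scheme must
achieve~\eqref{eq:acc} for all $Q$, $Q'$ and $b$ as above. A randomized scheme may
share free random numbers between its parts, and must achieve~\eqref{eq:acc} with
probability at least $1/2$ for each fixed $Q$, $Q'$ and $b$. Let
$T_{\rm det}\ge T_{\rm rand}$ be the smallest possible $T$ in the two cases.

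\begin{theorem}[Precision against Products]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that
$\kappa\ge C$ and $(\ln\ln\kappa)^2/\ln\kappa\le B\le c\ln\kappa$. Put
\[ \Lambda=\sqrt{\ln\kappa/B},\qquad \delta_*=e^{-\sqrt{B\ln\kappa}}, \]
and let $n\ge\max\{e^\Lambda,(\ln\kappa)^2\}$. Then
\begin{enumerate}
\item[(i)] $T_{\rm det}\le e^{C\Lambda}$ if $0\le\delta\le\delta_*$, and
 $T_{\rm det}\le e^{C\Lambda\ln\ln\kappa}$ if $0\le\delta\le1/10$;
\item[(ii)] $T_{\rm det}\ge e^{c\Lambda}$ if $\delta_*\le\delta<1$;
\item[(iii)] $T_{\rm rand}\ge e^{c\Lambda}$ if $\delta_*\le\delta<1$ and $B\ge1$.
\end{enumerate}
\end{theorem}

Some lower bound on $n$ is necessary, since $n$ products always suffice. At the
drift $\delta_*$ the bounds match, which is the meaning of~\eqref{eq:law}. The table
lists three points of the curve.
\begin{center}
\begin{tabular}{l|l}\hline
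bits per entry & optimal products per system\\ \hline
$(\ln\ln\kappa)^2/\ln\kappa$ & $\kappa^{\Theta(1/\ln\ln\kappa)}$ (deterministic)\\
$1$ & $\exp(\Theta(\sqrt{\ln\kappa}))$\\
$\ln\kappa/(\ln\ln\kappa)^2$ & $(\ln\kappa)^{\Theta(1)}$\\ \hline
\end{tabular}
\end{center}
Thus $o(n^2)$ bits already remove the polynomial dependence on $\kappa$. A
polylogarithmic number of products, on the other hand, needs almost as many bits as
a full precision factorization.

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, $s_k(\cdot)$ is the
$k$th largest singular value, and $O(\cdot)$ hides absolute constants. For a
subspace $\cU$ with basis matrix $\cS$ we write, as in~\cite{GG},
$\proj{\cU}{Q}=\cS(\cS^TQ\cS)^{-1}\cS^T$. We freely use the standard bounds on the
size of nets and on the extreme singular values of random matrices~\cite{Ver}.

\subsection{Format of the paper}

Section~\ref{sec:prior} reviews related work. In Section~\ref{sec:upper} we build
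the preconditioner and prove part (i) of Theorem~\ref{thm:main}.
Section~\ref{sec:hard} introduces the matrices used for the lower bounds.
Section~\ref{sec:count} derives the lower bounds from the existence of a
simulation of the solver with three properties. Section~\ref{sec:sim} supplies this
simulation, first for deterministic and then for randomized solvers. We list what
remains open in Section~\ref{sec:concl}. A standard calculation with Wishart
matrices is left to the Appendix.

\subsection{Prior work and Connections}\label{sec:prior}

The inverse \texttt{quNac} update of an estimate $H$ on a subspace $\cU$ is
\begin{equation}\label{eq:qunac}
 H_+=\proj{\cU}{Q'}+\big(I-\proj{\cU}{Q'}Q'\big)H\big(I-Q'\proj{\cU}{Q'}\big).
\end{equation}
It also appears as the balancing preconditioner of Mandel~\cite{Mandel} and the
limited memory preconditioner of Gratton, Sartenaer and Tshimanga~\cite{GST}.
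Dunagan and Harvey~\cite{DH} and Vladu~\cite{Vladu} bound the total work on related
systems when a dense preconditioner is maintained. For a solver with nothing stored,
the optimality of $\sqrt\kappa$ among randomized methods is due to Braverman, Hazan,
Simchowitz and Woodworth~\cite{BHSW}, up to logarithms, and to Derezi\'nski, Epperly
and Meyer~\cite{DEM}.

Storing a preconditioner in low precision and applying it in high precision is
established practice; see the survey~\cite{survey}, and~\cite{KDG} for recent work
on low precision Cholesky factors. Inner iterations inside a multilevel block
factorization go back to Axelsson and Vassilevski~\cite{AV}.

The closest upper bound is that of Blanchard, Zhang and Jaillet~\cite{BZJ} for
nonsmooth convex optimization. They split the variables into $L$ blocks and recurse.
This divides the memory by $L$, at a cost exponential in $L$. We borrow the
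principle of recomputing what is not stored. The new point is that the blocks can be
chosen to share out the \emph{digits} as well as the variables. This divides the
memory by $L^2$, and is the source of the square root in $\Lambda$.

Memory lower bounds for convex optimization began with Marsden, Sharan, Sidford and
Valiant~\cite{MSSV}; see~\cite{MNS} for a recent advance. From~\cite{MSSV} we take
the idea that many independent vectors near the kernel of a random matrix carry much
information about it. Nested layers of random subspaces were used by
Blanchard~\cite{Bla}, and by Yu and Blanchard~\cite{YB}, to prove bounds exponential
in the number of layers. These results concern nonsmooth functions or separation
oracles, which can hide an inner layer completely. In~\cite{YB} the exponent also
differs polynomially from that of~\cite{BZJ}. A linear oracle responds with every
layer at once, and we know of no way to deduce Theorem~\ref{thm:main} from these
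works.

\section{The nested action constrained preconditioner}\label{sec:upper}

Fix an integer $1\le L\le\sqrt n$ and a drift $\delta\le1/10$, and set
\[ N=\lceil n/L\rceil,\qquad \alpha=\frac1{4L},\qquad \theta=2\kappa^{1/L},\qquad
   \rho=\frac{\alpha}{4\sqrt\theta}. \]

\subsection{Choosing the sampling matrices}

We use the following case of the dual set spectral sparsification lemma of
Boutsidis, Drineas and Magdon-Ismail~\cite{BDM}. If $\sum_{i=1}^nv_iv_i^T=I_N$ and
$N<r\le n$, then there are weights $0\le t_i\le(1+\sqrt{n/r})^2$, at most $r$ of them
nonzero, with $\sum_it_iv_iv_i^T\succeq(1-\sqrt{N/r})^2I_N$.

For $r=4N$ the weights are at most $n/N\le L$. Hence, for each $V\in\R^{n\times N}$
with orthonormal columns, there is a matrix $\Omega$ consisting of at most $4N$
distinct columns of the identity such that
\begin{equation}\label{eq:bdm}
 V^T\Omega\Omega^TV\succeq\alpha I .
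\end{equation}
(If $4N>n$, take $\Omega=I$.)

The encoder builds subspaces $\{0\}=\cU_0\subseteq\cU_1\subseteq\cdots$ and numbers
$1=\lambda_0\ge\lambda_1\ge\cdots$. Let $\Sigma_j=Q-Q\,\proj{\cU_j}{Q}Q$ be the Schur
complement, so that
\[ \norm{x}_{\Sigma_j}=\min_{u\in\cU_j}\norm{x-u}_Q . \]
As long as $\cU_j\ne\R^n$, it performs the following step.
\begin{enumerate}
\item Let $V$ hold $N$ leading orthonormal eigenvectors of $\Sigma_j$, and choose
 $\Omega$ as in~\eqref{eq:bdm}.
\item Let $Y$ hold the eigenvectors of $\Omega^T\Sigma_j\Omega$ whose eigenvalues are
 at least $\rho^2\lambda_j$, scaled so that $Y^T\Omega^T\Sigma_j\Omega Y=I$. There may
 be none.
\item Round $Y$ to a matrix $\widetilde Y$ with
 $\norm{\widetilde Y-Y}\le\rho/\sqrt{\lambda_j}$, and store $\Omega$ and
 $\widetilde Y$. Put $\cS_{j+1}=\Omega\widetilde Y$ and
 $\cU_{j+1}=\cU_j+\mathrm{Range}(\cS_{j+1})$.
\item If $Y$ has at least $N$ columns, put $\lambda_{j+1}=\lambda_j$. Otherwise put
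 $\lambda_{j+1}=\lambda_j/\theta$.
\end{enumerate}
Each step therefore removes either a share of the dimension or a share of the
condition number.

\begin{lemma}[Dimension or Scale]\label{lem:steps}
The construction reaches $\cU_m=\R^n$ after $m\le2L$ steps. For every $j$ we have
$\norm{\Sigma_j}\le\lambda_j$. For $j<m$ we have
$\norm{\cS_{j+1}}\le2/(\rho\sqrt{\lambda_j})$, and all singular values of
$\Sigma_j^{1/2}\cS_{j+1}$ lie in $[1-\rho,1+\rho]$.
\end{lemma}

\begin{proof}
Suppose that $\norm{\Sigma_j}\le\lambda_j$, which holds for $j=0$, and drop the
indices. The claims about $\cS$ follow from $\norm{Y}\le1/(\rho\sqrt\lambda)$ and
$\norm{\Sigma^{1/2}\Omega(\widetilde Y-Y)}\le\rho$.

Since $\Sigma_{j+1}\preceq\Sigma_j$, the bound on $\Sigma_{j+1}$ needs proof only when
$Y$ has fewer than $N$ columns. Let $\mu$ be the $N$th eigenvalue of $\Sigma$. Then
$\Sigma\succeq\mu VV^T$, so by~\eqref{eq:bdm} the $N$th eigenvalue of
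$\Omega^T\Sigma\Omega$ is at least $\alpha\mu$. Hence $\mu\le\rho^2\lambda/\alpha$.

Let $\norm{x}=1$. By~\eqref{eq:bdm} there is a $z$ with $V^T\Omega z=V^Tx$ and
$\norm z\le\alpha^{-1/2}$. The vector $x'=x-\Omega z$ is orthogonal to $V$ and has norm
at most $2\alpha^{-1/2}$, so $\norm{x'}_\Sigma\le2\rho\sqrt\lambda/\alpha$. Write
$z=Ya+z'$, with $z'$ in the span of the discarded eigenvectors. Then
$\norm{\Omega z'}_\Sigma\le\rho\sqrt\lambda\norm z$ and
$\norm a=\norm{\Omega Ya}_\Sigma\le\sqrt\lambda\norm z$. Therefore
\[ \norm{x}_{\Sigma_{j+1}}\le\norm{x-\cS a}_\Sigma
 =\norm{x'+\Omega z'+\Omega(Y-\widetilde Y)a}_\Sigma
 \le\frac{4\rho\sqrt\lambda}{\alpha}=\sqrt{\lambda/\theta}. \]

As $\Sigma^{1/2}\cS$ has full column rank, the columns of $\cS$ are independent modulo
$\cU_j$. So at most $L$ steps add $N$ or more columns. If $\cU_j\ne\R^n$, a unit vector
orthogonal to $\cU_j$ shows that $\norm{\Sigma_j}\ge1/\kappa>\theta^{-L}$. So there are
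at most $L$ steps of the other kind.
\end{proof}

\subsection{Applying the preconditioner}

Let $\gamma=\delta+5\rho\le1/3$, and let $p$ be the least integer with
$\gamma^p\le\rho^4$. Given the stored matrices and access to $Q'$, define $H_0=0$,
$F_0=I$ and
\begin{equation}\label{eq:rec}
 \boxed{\ H_{j+1}=H_j+F_j\,\cS_{j+1}\cS_{j+1}^T\,F_j^T,\qquad
 F_{j+1}=(I-H_{j+1}Q')^p\,F_j .\ }
\end{equation}
These operators are applied recursively and are never formed. We will see that $H_j$
approximates $\proj{\cU_j}{Q'}$ and that $F_j$ approximates
$E_j:=I-\proj{\cU_j}{Q'}Q'$. The first formula is thus an inexact form of the
update~\eqref{eq:qunac}, applied to the estimate $\cS_{j+1}\cS_{j+1}^T$. In the second,
starting from $F_j$ means that each level has to gain only $O(\ln(1/\rho))$ further
digits.

\begin{proposition}[Nested quNac]\label{prop:nested}
If $Q'$ is $\delta$-close to $Q$, then all eigenvalues of $H_mQ'$ lie in
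$[1-\gamma,1+\gamma]$. Applying $H_m$ takes at most $(2p+3)^{2L}$ products with $Q'$.
\end{proposition}

\begin{proof}
By induction, $H_j$ is symmetric and the ranges of $H_j$ and $F_j-I$ lie in $\cU_j$.
Since $\norm{E_jx}_{Q'}=\min_{u\in\cU_j}\norm{x-u}_{Q'}$, we also have
\begin{equation}\label{eq:schur}
 (1-\delta)\Sigma_j\preceq E_j^TQ'E_j\preceq(1+\delta)\Sigma_j .
\end{equation}
We prove the following two statements together, by induction on $j$.
\begin{enumerate}
\item[(a)] The eigenvalues of $H_jQ'$ on $\cU_j$ lie in $[1-\gamma,1+\gamma]$.
\item[(b)] $\norm{(F_j-E_j)x}_{Q'}\le\rho^3\sqrt{\lambda_j}\norm x$ for all $x$.
\end{enumerate}
Both are trivial for $j=0$. Assume them for all indices below $j$, and put
\[ J=Q'^{1/2}[E_0\cS_1,\ldots,E_{j-1}\cS_j],\qquad
 \widetilde J=Q'^{1/2}[F_0\cS_1,\ldots,F_{j-1}\cS_j]. \]
Both matrices have $\dim\cU_j$ columns. The range of $E_i\cS_{i+1}$ lies in $\cU_{i+1}$
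and is $Q'$-orthogonal to $\cU_i$, so the blocks of $J$ are mutually orthogonal.
By~\eqref{eq:schur} and Lemma~\ref{lem:steps}, the singular values of $J$ lie between
$(1-\rho)\sqrt{1-\delta}$ and $(1+\rho)\sqrt{1+\delta}$. By (b), each block of
$\widetilde J-J$ has norm at most $2\rho^2$, so
$\norm{\widetilde J-J}\le2\rho^2\sqrt{2L}\le\rho$. The squared singular values of
$\widetilde J$ are therefore within $\delta+5\rho$ of $1$. Since
$Q'^{1/2}H_jQ'^{1/2}=\widetilde J\widetilde J^T$, this proves (a).

Next, $E_jF_{j-1}=E_j$ and $H_jQ'E_j=0$. It follows that
\[ (F_j-E_j)x=(I-H_jQ')^p(I-E_j)F_{j-1}x . \]
Here $I-E_j$ is the $Q'$-orthogonal projection onto $\cU_j$. By (a), the $Q'$-norm of
the right hand side is at most
\[ \gamma^p\norm{F_{j-1}x}_{Q'}\le2\rho^4\sqrt{\lambda_{j-1}}\norm x
 \le\rho^3\sqrt{\lambda_j}\norm x , \]
where we used~\eqref{eq:schur}, (b) for $j-1$, and $2\rho\sqrt\theta\le1$. This proves
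(b). The first claim is (a) for $j=m$.

Let $h_j$ and $f_j$ be the numbers of products needed to apply $H_j$ and $F_j$; the
transpose $F_j^T$ costs the same as $F_j$. Then $h_{j+1}=h_j+2f_j$ and
$f_{j+1}=f_j+p(h_{j+1}+1)$. So $1+h_j+f_j$ starts at $1$ and grows by a factor of at
most $2p+3$ per level.
\end{proof}

In particular $x=H_mb$ satisfies~\eqref{eq:acc}. As $H_m$ is symmetric and positive
definite, it can also serve as a preconditioner for Conjugate Gradients.

\subsection{Counting bits and products}

To carry out step 3, round the entries of $\sqrt{\lambda_j}\,Y$ to adjacent multiples of
$\eta=c'\rho/\sqrt N$, independently and without bias. The error is a matrix of size at
most $4N\times4N$, with independent centred entries bounded by $\eta$. For a small
absolute constant $c'$, its norm is at most $\rho$ with positive probability. Fix such a
rounding.

The resulting integers, at most $16N^2$ of them, have sum of squares $O(N^2/\rho^4)$. By
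concavity of the logarithm they can be written in $O(N^2\ln(1/\rho))$ bits. The matrix
$\Omega$ takes $n\le N^2$ bits, and the $\lambda_j$ can be read off from the numbers of
columns. Summing over at most $2L$ levels, the storage is
\begin{equation}\label{eq:bits}
 O\Big(n^2\Big(\frac{\ln\kappa}{L^2}+\frac{\ln 2L}{L}\Big)\Big)\quad\text{bits}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $L=\lceil C'\Lambda\rceil$ with $C'$ a large constant. If $c$ is small, then
$\Lambda$ is large and $L\le e^{\Lambda/2}\le\sqrt n$. If $\kappa$ is large, then
$\ln2L\le2\ln\ln\kappa\le2\sqrt{B\ln\kappa}=2B\Lambda$. So~\eqref{eq:bits} is
$O(Bn^2/C')$, which is at most $Bn^2$.

We also have $\ln(1/\rho)=O(\sqrt{B\ln\kappa})=O(\ln(1/\delta_*))$ and
$\gamma\le\min\{1/3,\,6\max(\delta,\rho)\}$. Hence $p=O(1)$ if $\delta\le\delta_*$, and
$p=O(\ln\kappa)$ if $\delta\le1/10$. Now apply Proposition~\ref{prop:nested}.
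\end{proof}

\section{A family of hard matrices}\label{sec:hard}

The lower bound uses a matrix with $L$ random levels on widely separated scales. A
query that probes one level must lie very near the kernels of all the levels above it,
and such a vector carries many bits of information. Answering a query turns out to
take far fewer bits. If a solver uses only $2^{L/4}$ products, the number of new
directions it probes can halve from one level to the next at only a minority of the
levels. We will use this to make the solver produce more information about the levels
than it was given.

\subsection{Parameters and levels}

It suffices to treat $\delta=\delta_*$. Let $C_1\ge25$ be a large constant, to be fixed
at the end. No constant hidden in $O(\cdot)$ below depends on $C_1$. Redefine the
parameters as
\[ D=C_1\sqrt{B\ln\kappa},\qquad L=\Big\lfloor\frac{\ln\kappa}{4D}\Big\rfloor
 =\Big\lfloor\frac{\Lambda}{4C_1}\Big\rfloor,\qquad T=\lfloor2^{L/4}\rfloor,\qquad
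 N=\Big\lfloor\frac n{2L}\Big\rfloor, \]
\[ q=\frac N{64},\qquad R=\Big\lfloor\frac q{5LT}\Big\rfloor,\qquad
 K=\Big\lceil\frac{400Lq}R\Big\rceil . \]
Put $\eps=\delta/L^3$ for part (ii) and $\eps=\delta e^{-L}$ for part (iii). Our goal is
to show that $T$ products are not enough.

By choosing $c$ small after $C_1$, we may assume that $L$ is as large as we like, and
$o(1)$ refers to $L\to\infty$. The hypotheses give $L,T\le e^L\le n^{1/100}$ and
$KR\le4n$. They also give $\ln L\le\ln\ln\kappa\le D/C_1$ and $BL\le D/(9C_1)$. Since
$n\le3LN$, we obtain
\begin{equation}\label{eq:params}
 \ln(1/\eps)\le4D/C_1,\qquad Bn^2\le LN^2D/C_1 .
\end{equation}
For part (iii), the first of these inequalities is the only place where $B\ge1$ is used.

Let $X_1,\ldots,X_L\in\R^{N\times n}$ have independent $\mathcal N(0,1/n)$ entries, and
write $X$ for the collection. Put $X_{L+1}=I_n$ and $\sigma_j=e^{-jD}$. Let $A$ be the
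matrix with row blocks, or \emph{levels}, $\sigma_1X_1,\ldots,\sigma_{L+1}X_{L+1}$. The
reference matrix is
\[ Q=A^TA=\sum_{j=1}^{L+1}\sigma_j^2X_j^TX_j . \]
Call $X$ \emph{regular} if $\norm{X_j}\le2$ for all $j$. This has probability $1-o(1)$
and implies $\kappa^{-1}I\preceq Q\preceq I$. The nearby matrices will be
$Q'=A^TWA$ with $W$ symmetric. Such a $Q'$ is $\delta$-close to $Q$ whenever
$\norm{W-I}\le\delta$. Right hand sides will be standard Gaussian vectors.

Fix a deterministic solver with $T$ products, and an encoder that may be any function
of $X$. We may assume that the solver makes exactly $T$ linearly independent queries. We
will execute $K$ \emph{batches} of $R$ \emph{runs} of the solver, all with the same
stored string and each with its own right hand side.

In each run we keep vectors $v_1,v_2,\ldots$ and answers $w_i=Q'v_i$ such that
$v_i^Tw_k=0$ for $i\ne k$ and $v_i^Tw_i=1$. The $s$th query $v$ is first replaced by
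$v-\sum_{i<s}v_i(w_i^Tv)$. We write $v'$ for this vector scaled to unit length, and $v_s$
will be a multiple of $v'$. The answer to the original query follows from
$w_1,\ldots,w_s$ by linearity. At step $s$ we write
\[ V=[v_1,\ldots,v_s],\qquad U=AV=[u_1,\ldots,u_s]. \]

\subsection{Caches and witnesses}

For each level $j\le L$ we maintain a subspace $Z_j\subseteq\R^N$, called its
\emph{cache}, which is initially zero. Let $P_j$ be the orthogonal projection onto $Z_j$,
and let $P=\mathrm{diag}(P_1,\ldots,P_L,I_n)$. The matrix $A^TPA$ is determined by the
action of each $X_j^T$ on $Z_j$.

Fix an $\eps^3$-net of the ball of radius $2$ in $\R^N$, with at most $(5/\eps^3)^N$
points. For each $s\le T$, fix an ordered $\frac12$-net of the unit sphere of $\R^s$, with
at most $5^s$ points. When $\norm U\le2$, the following \emph{cache rule} can be applied.
\begin{quote}
For each level $j\le L$, go through the points $a$ of the sphere net. Whenever
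$\sigma_jX_jVa$ is at distance more than $\eps$ from $Z_j$, add to $Z_j$ the point of the
ball net nearest to $\sigma_jX_jVa$. Call $Va$ the \emph{witness} of this addition.
\end{quote}
Afterwards
\begin{equation}\label{eq:cache}
 \norm{(I-P_j)\sigma_jX_jV}\le2\eps\qquad\text{for all }j\le L .
\end{equation}

\begin{lemma}[Independent Witnesses]\label{lem:wit}
Consider $d$ additions at level $j$, such that each added point is still in the cache when
the later ones are added. Let the columns of $\Psi$ be their witnesses. Then
$\sigma_jX_j\Psi$ has at least $d/4$ singular values of size at least $\eps^2/32$.
\end{lemma}

\begin{proof}
Let the columns of $\Phi$ be the added points. Each has norm at most $2$, and is at distance
at least $\eps/2$ from the span of its predecessors. So the product of the singular values
of $\Phi$ is at least $(\eps/2)^d$. The product of any $i$ of them is at most
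$(4d/i)^{i/2}\le2^d$. With $k=\lceil d/2\rceil$ we get $s_k(\Phi)^{d-k+1}\ge(\eps/4)^d$, and
hence $s_k(\Phi)\ge\eps^2/16$.

The matrix $\Phi-\sigma_jX_j\Psi$ has squared Frobenius norm at most $d\eps^6$. So at most
$1024\eps^2d\le d/4$ of its singular values exceed $\eps^2/32$. The claim follows from
Weyl's inequality.
\end{proof}

Caches never shrink during a batch, and the witnesses of one run span at most $T$
dimensions. So by the lemma a run makes at most $4T$ additions at each level.

The outputs of the solver supply witnesses for the last level. Write $\sigma=\sigma_{L+1}$.
Call a run \emph{good} if its output $x$ is nonzero and satisfies
\[ x^Tb\ge\tfrac19\sqrt n\,\norm x,\qquad \norm{Ax}\le18\sigma\norm x . \]
Its witness is then $x/(\sigma\norm x)$. Every witness $\psi$, of either kind, satisfies
$\norm{A\psi}\le18$.

Call $b$ \emph{regular} if $\norm b\le2\sqrt n$ and its projection onto the common kernel of
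$X_1,\ldots,X_L$ has norm at least $\sqrt n/2$. That kernel has dimension at least $n/2$, so
$b$ is regular with probability $1-o(1)$. Put $c_0=72^{-2}$.

\begin{lemma}[Solutions as Witnesses]\label{lem:sol}
\emph{(a)} If $b$ is regular, $Q'$ is $\delta$-close to $Q$ and~\eqref{eq:acc} holds, then
the run is good.

\emph{(b)} Suppose that the matrix of all $KR$ right hand sides has norm at most $4\sqrt n$.
Then the matrix of witnesses of any $d$ good runs has at least $c_0d$ singular values of size
at least $1/(72\sigma)$.
\end{lemma}

\begin{proof}
(a) The matrix $Q$ acts as $\sigma^2I$ on the common kernel, so
$\beta^2:=b^TQ'^{-1}b\ge n/(5\sigma^2)$. By~\eqref{eq:acc}, we have $x^Tb\ge\beta^2/2$ and
$\sigma\norm x\le\norm{Ax}\le2\beta$. Thus $x^Tb/\norm x\ge\sigma\beta/4\ge\sqrt n/9$. Also
$\norm x\ge\beta^2/(4\sqrt n)$, so that
$\norm{Ax}/(\sigma\norm x)\le8\sqrt n/(\sigma\beta)\le18$.

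(b) Let $\Phi$ hold the $d$ outputs, scaled to unit length. Its trace inner product with the
matrix of their right hand sides is at least $d\sqrt n/9$. So the singular values of $\Phi$
sum to at least $d/36$, while their squares sum to $d$. If $k$ of them are at least $1/72$,
then $d/36\le d/72+\sqrt{kd}$, and so $k\ge c_0d$.
\end{proof}

Since $KR\le4n$, the hypothesis of (b) holds with probability $1-o(1)$.

\section{The counting argument}\label{sec:count}

A \emph{simulation} is a way of answering the queries of a batch, starting from arbitrary
caches, in which the caches change only by the cache rule. It uses public random data
$\omega$, which is independent of $X$ and includes the right hand sides. It also writes a
\emph{record}. We require the following three properties, in which $\mathcal F$ is some set
of regular values of $X$.
\begin{enumerate}
\item[(S1)] Given $X\in\mathcal F$ and all earlier batches, a batch has at least $R/10$ good
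 runs with probability at least $1/10$.
\item[(S2)] There are subspaces $\cG_j\subseteq\R^N$ of dimension at most $N/4$, determined by
 $\omega$, with the following property. Each $v_s$ is determined by $v'$ and the record, and
 so is whether the run continues. Each answer $w_s$ is determined by the run so far, $\omega$,
 the record, and the action of each $X_j^T$ on $\cG_j$ and on the caches $Z_j$ used so far in
 the run.
\item[(S3)] Given $X\in\mathcal F$ and $\omega$, the record of all $K$ batches has density at
 most $\eps^{-LN^2}$ with respect to a fixed probability measure.
\end{enumerate}

\begin{proposition}[Too Many Kernel Vectors]\label{prop:count}
If $C_1$ is large enough and such a simulation exists, then $\Pr(X\in\mathcal F)=o(1)$.
\end{proposition}

The proof occupies the rest of this section. We run the simulation only when
$X\in\mathcal F$.

\subsection{Selecting batches}

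Each level $j\le L$ has a \emph{credit}, initially $0$. It is \emph{saturated} once its
credit reaches $q$. For a batch, let $\Theta_{L+1}$ be the number of good runs. For $j\le L$,
let $\Theta_j$ be $\Theta_{L+1}$ plus the number of additions at levels $j,\ldots,L$. Then
$\Theta_1\le5LTR\le q$.

Suppose that $\Theta_{L+1}\ge R/10$ and that fewer than $L/2$ levels are saturated. The
inequality $\Theta_j>2\Theta_{j+1}$ holds for at most $\log_2(50LT)<L/2$ levels. So there is
an unsaturated level $j$ with
\[ \Theta_j\le2\Theta_{j+1}. \]
We give the batch the least such $j$ as its \emph{label}, and we add $\Theta_{j+1}$ to the
credit of level $j$. We \emph{retain} the additions that the batch made at levels
$j,\ldots,L$, and undo those at levels $1,\ldots,j-1$. In all other cases the batch gets no
label and all its additions are undone.

No credit ever exceeds $2q$, so at most $20Lq/R\le K/20$ batches are labelled. By (S1) and a
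Chernoff bound, with probability $1-o(1)$ more than $K/20$ batches have
$\Theta_{L+1}\ge R/10$. In that case at least $L/2$ levels end up saturated.

The number of retained additions is at most twice the total credit, hence at most
$4Lq=LN/16$. So at most $L/4$ levels retain more than $N/4$ points. We conclude that, given
$X\in\mathcal F$, the following event $\mathcal E$ has probability $1-o(1)$. The hypothesis of
Lemma~\ref{lem:sol}(b) holds, and there is a set $\cJ$ of at least $L/4$ saturated levels, each
of which retains at most $N/4$ points.

\subsection{The volume of the witnesses}

For $j\in\cJ$, let the columns of $\Psi_j$ be the witnesses at levels $j+1,\ldots,L+1$ from all
batches with label $j$. Their number is the credit of level $j$, which lies in $[q,2q]$.

\begin{lemma}[Large Volume]\label{lem:vol}
On the event $\mathcal E$, every $j\in\cJ$ satisfies
\begin{equation}\label{eq:cert}
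 \norm{\sigma_jX_j\Psi_j}_F^2\le648q\qquad\text{and}\qquad
 \ln\det\Big(I+\frac Nn\sigma_j^2\Psi_j^T\Psi_j\Big)\ge c_0Dq .
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because each witness has $\norm{A\psi}\le18$.

Let $d_i$ be the number of columns that come from level $i>j$. The corresponding additions were
all retained. By Lemmas~\ref{lem:wit} and~\ref{lem:sol}, and since $\norm{X_i}\le2$,
\[ s_k(\Psi_j)\ge\frac{\eps^2}{64\sigma_i}\qquad\text{whenever }k\le\lceil c_0d_i\rceil . \]
Let $m_k$ be the number of levels $i>j$ with $k\le\lceil c_0d_i\rceil$. If $m_k\ge1$, then one
of them has $i\ge j+m_k$. For large $C_1$, the bounds in~\eqref{eq:params} and
$\ln L\le D/C_1$ give $(N/n)(\eps^2/64)^2\ge e^{-D}$. Therefore
\[ \frac Nn\sigma_j^2s_k(\Psi_j)^2\ge e^{2Dm_k-D}\ge e^{Dm_k}. \]
Finally, $\sum_km_k=\sum_i\lceil c_0d_i\rceil\ge c_0q$.
\end{proof}

\subsection{Replaying the batches}

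The \emph{description} of an outcome in $\mathcal E$ consists of
\begin{itemize}
\item the stored string, the labels, the set $\cJ$ and the set of good runs;
\item for each retained addition, the added point, together with the batch, run, step, level
 and sphere point $a$ at which it was added.
\end{itemize}
There are at most $LN/16$ retained additions. Each has at most $(5/\eps^3)^NKRTL\,5^T$ possible
entries. So the logarithm of the number of possible descriptions is
\begin{equation}\label{eq:desc}
 Bn^2+O\big(LN^2\ln(1/\eps)\big)=O(LN^2D/C_1).
\end{equation}

Now fix a description, a record and $\omega$, and let $X$ have its original Gaussian law. For
$j\in\cJ$, let $\Pi_j$ project onto the orthogonal complement of the span of $\cG_j$ and the
retained points of level $j$. This is a fixed projection of rank at least $N/2$. Condition on
$X_i$ for all $i\notin\cJ$, and on $(I-\Pi_j)X_j$ for all $j\in\cJ$. The remaining matrices
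$\Pi_jX_j$ are still independent and Gaussian.

We claim that a batch with label $j$ can be replayed from the fixed data, the conditioned data
and $X_1,\ldots,X_{j-1}$ alone. The description gives the caches at the start of the batch. At a
level $i<j$, the additions are found by applying the cache rule, since $X_i$ is known. At a level
$i\ge j$, they are listed in the description, and the action of $X_i^T$ on them and on $\cG_i$ is
part of the conditioned data. By (S2), every query, answer and witness of the batch can therefore
be computed in turn.

The replay defines a matrix $\Psi_j$ for every value of $X$; if it breaks down, we put
$\Psi_j=0$. This matrix agrees with the true one whenever the fixed description and record are the
true ones. By construction it does not depend on $\Pi_iX_i$ for any $i\in\cJ$ with $i\ge j$.

Reveal the matrices $\Pi_jX_j$ in increasing order of $j$. When level $j$ is reached, $\Psi_j$ is
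already determined, and a Gaussian integral gives
\[ \mathbb E\exp\Big(-\frac N2\norm{\sigma_j\Pi_jX_j\Psi_j}_F^2\Big)
 \le\det\Big(I+\frac Nn\sigma_j^2\Psi_j^T\Psi_j\Big)^{-N/4}. \]
By Markov's inequality, the conditional probability of~\eqref{eq:cert} is at most
\[ \exp(324Nq-c_0NDq/4)\le\exp(-c_0NDq/8), \]
because $D\ge C_1$ is large. Hence~\eqref{eq:cert} holds for all $j\in\cJ$ with probability at most
$\exp(-c_0LN^2D/2048)$.

This bound is uniform in the description, the record and $\omega$. Sum it over the descriptions,
using~\eqref{eq:desc}. Integrate it over the records, replacing their conditional density by the
bound in (S3), and then over $\omega$. By Lemma~\ref{lem:vol},
\[ \Pr(X\in\mathcal F\text{ and }\mathcal E)\le
 \exp\Big(LN^2D\big(O(1/C_1)-c_0/2048\big)\Big). \]
This is $o(1)$ when $C_1$ is large. Since $\mathcal E$ has probability $1-o(1)$ given
$X\in\mathcal F$, Proposition~\ref{prop:count} follows. \qed

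\section{Implementing the simulation}\label{sec:sim}

\subsection{Deterministic solvers}

Suppose that the encoder and solver form a correct deterministic scheme, and let $\mathcal F$ be the
set of all regular $X$. We answer from the caches alone, and show afterwards that the answers are
exact products with a matrix that is $\delta$-close to $Q$.

The runs are executed one after another. At step $s$, choose the least integer $k\ge0$ for which
$v_s=(1+\eps)^kv'$ has $\norm{u_s}\ge1$. Then $\norm{u_s}\le1+\eps$. Record $k$, apply the cache rule,
and put $\tilde u_s=Pu_s$. With $\widetilde U=[\tilde u_1,\ldots,\tilde u_s]$, answer
\[ w_s=A^Ty_s,\qquad\text{where}\quad y_s=\widetilde U(U^T\widetilde U)^{-1}e_s . \]

We need the classical bound on triangular truncation. Consider a block matrix with at most $T$ block
rows and block columns. Suppose that, for every $k$, the corner formed by the rows $\ge k$ and the
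columns $\le k$ has norm at most $\eta$. Then its lower triangular part, with or without the diagonal,
has norm at most $(1+\lceil\log_2T\rceil)\eta\le L\eta$. Indeed, repeated bisection splits the triangle
into the diagonal and $\lceil\log_2T\rceil$ families of rectangles. Each rectangle lies in a corner, and
the rectangles of one family share no rows or columns.

\begin{lemma}[Consistent Answers]\label{lem:det}
The answers are well defined. For each run there is a symmetric $W$ with $\norm{W-I}\le\delta$ such that
$w_s=A^TWAv_s$ for all $s$.
\end{lemma}

\begin{proof}
We show by induction on $s$ that
\begin{equation}\label{eq:ind}
 \norm{U-\widetilde U}\le2\eps L^{3/2},\qquad \norm{U^TU-I}\le9\eps L^{5/2}=9\delta/\sqrt L .
\end{equation}
The bounds for $s-1$ give $\norm U\le2$ at step $s$, so the cache rule applies.

Fix a level $j\le L$. Let $P_j^{(t)}$ be its projection after step $t\le s$, and put $P_j^{(s+1)}=I$.
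Consider the block matrix with entries $(P_j^{(t+1)}-P_j^{(t)})\sigma_jX_jv_i$, in row $t$ and column $i$.
Its rows take values in mutually orthogonal subspaces. So its corners have norm at most $2\eps$
by~\eqref{eq:cache}, and its lower triangular part has the same norm as level $j$ of $U-\widetilde U$. That
norm is thus at most $2\eps L$. Combining the $L$ levels gives the first bound.

For $t\le s$, the vector $u_t$ is orthogonal to $y_1,\ldots,y_{t-1}$, because $v_t$ is orthogonal to
$w_1,\ldots,w_{t-1}$. These $y_i$ span the same space as $\tilde u_1,\ldots,\tilde u_{t-1}$. Hence
$U^T\widetilde U$ is upper triangular. The strictly lower part of $U^TU$ therefore equals that of
$U^T(U-\widetilde U)$, and has norm at most $4\eps L^{5/2}$. The diagonal of $U^TU$ is within $3\eps$ of $1$.
This proves~\eqref{eq:ind}. In particular $U^T\widetilde U=I+O(\delta/\sqrt L)$ is invertible, so $y_s$ is
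defined.

At the end of the run, triangularity gives $Y:=[y_1,\ldots,y_T]=\widetilde U(U^T\widetilde U)^{-1}$. Thus
$U^TY=I$ and $\norm{Y-U}=O(\delta/\sqrt L)$. The matrix
\[ W=I+YY^T-U(U^TU)^{-1}U^T \]
satisfies the action constraint $WU=Y$, and $\norm{W-I}=O(\delta/\sqrt L)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemmas~\ref{lem:det} and~\ref{lem:sol}(a), every run with a regular $b$ is good. This gives (S1). The
answers depend only on $V$ and the vectors $A^T\tilde u_i=A^TPAv_i$, which gives (S2) with $\cG_j=\{0\}$.

Each recorded integer takes at most $3\ln\kappa/\eps$ values, and at most $4nT$ integers are recorded. With
respect to the uniform measure, the record has density at most $(3\ln\kappa/\eps)^{4nT}\le\eps^{-LN^2}$. This
is (S3).

Proposition~\ref{prop:count} now says that $X$ is regular with probability $o(1)$, which is false. Hence
$T_{\rm det}\ge2^{L/4}\ge e^{c\Lambda}$.
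\end{proof}

\subsection{Randomized solvers}

Against a randomized solver, $W$ must be drawn before the queries are seen. Let $n'=LN+n$ and
$M=\lceil100n'/\delta^2\rceil$. Take $W=\Xi^T\Xi/M$, where $\Xi\in\R^{M\times n'}$ is standard Gaussian. Then
$\norm{W-I}\le\delta$ with probability at least $1-2e^{-n/2}$.

In a genuine run on $Q'=A^TWA$ we put
\[ \tau=v'^TQ'v',\qquad v_s=v'/\sqrt\tau,\qquad y_s=\sqrt M\,Wu_s,\qquad w_s=A^Ty_s/\sqrt M . \]
The next lemma is a form of the conditioning property used in~\cite{BHSW}. It is proved in the Appendix.

\begin{lemma}[Wishart Actions]\label{lem:wish}
Given $X$, $b$ and the earlier values of $\tau$ and $y_i$, the number $\tau$ is a known positive multiple of a
$\chi^2_{M-s+1}$ variable. Given also $\tau$, the vector $y_s$ is a standard Gaussian vector conditioned on
$U^Ty_s=\sqrt M\,e_s$.
\end{lemma}

The difficulty is that every $y_s$ contains fresh noise at every level. Independent runs would soon require the
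action of $X_j^T$ on all of $\R^N$. We avoid this by letting the $R$ runs of a batch advance in parallel and
take their noise from a common subspace of dimension
\[ r=\lfloor N/(4KT)\rfloor . \]
Since $K=O(L^2T)$, we have $n=O(L^3T^2r)$, and so $r\ge n^{0.9}$.

Step $s$ of a batch has two stages. Some runs will be \emph{abandoned} along the way. An abandoned run takes no
further part and does not count as good.

\medskip\noindent\textbf{First stage.}
Each run in turn draws $\tau$ as in Lemma~\ref{lem:wish}. If $\norm{U^TU-I}>1/2$, the run is abandoned.
Otherwise it records $\ln\tau$ and applies the cache rule.

\medskip\noindent\textbf{Second stage.}
The projection $P$ is now fixed. For each $j\le L+1$, take from $\omega$ a fresh standard Gaussian matrix $G_j$,
with $r$ columns and as many rows as $X_j$. These matrices are shared by all the runs.

Consider one run, and put $\widetilde U=PU$. By~\eqref{eq:cache}, $\norm{U-\widetilde U}\le2\eps\sqrt L$. Let
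$\nu$ be the law of
\[ g=y-\sqrt M\,\widetilde U(U^TU)^{-1}e_s+\widetilde U\xi , \]
where $y$ has the law given in Lemma~\ref{lem:wish} and $\xi\sim\mathcal N(0,I_s)$ is independent of $y$. We can
recover $y$ from $g$, since
\begin{equation}\label{eq:recover}
 y=g+\widetilde U(U^T\widetilde U)^{-1}\big(\sqrt M\,e_s-U^Tg\big).
\end{equation}
The law $\nu$ is Gaussian. Its mean is $\sqrt M(U-\widetilde U)(U^TU)^{-1}e_s$, which has norm at most
\[ 4\eps\sqrt{ML}\le50e^{-L}\sqrt{nL}\le\sqrt r/8 . \]
Its covariance is $I-U(U^TU)^{-1}U^T+\widetilde U\widetilde U^T$, which lies between $I/4$ and $2I$.

Let the columns of $\cH_j$ be an orthonormal basis for the span of the level $j$ blocks of the columns of $U$ and
$\widetilde U$. There are at most $2T$ of them. Write $g_j$ for the level $j$ block of $g$, and put
$t_j=\cH_j^Tg_j$. Under $\nu$, the components of the $g_j$ orthogonal to the $\cH_j$ are standard Gaussian. They
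are independent of one another and of $t=(t_1,\ldots,t_{L+1})$.

The run draws $t$ from its marginal law under $\nu$, independently of the $G_j$. It is abandoned if
$\norm t>\sqrt r/4$, or if some $\Phi_j:=\cH_j^TG_j$ has a singular value outside $[\sqrt r/2,2\sqrt r]$.
Otherwise it draws each $z_j$ independently and uniformly from the sphere
\[ \{z\in\R^r:\ \norm z=1,\ \Phi_jz=t_j\}. \]
It records the $z_j$, puts $g_j=G_jz_j$, and defines $y_s$ by~\eqref{eq:recover}.

\begin{lemma}[Shared Noise]\label{lem:rand}
Let $\mathcal F$ be the set of regular $X$ for which a genuine run satisfies~\eqref{eq:acc} with probability at
least $1/4$ over $W$ and $b$. Then the simulation above has properties (S1), (S2) and (S3).
\end{lemma}

\begin{proof}
(S1) Fix one run, and condition on everything that precedes the second stage. The unit vector $z_j$ depends on
$G_j$ only through $\cH_j^TG_j$. The component of $G_jz_j$ orthogonal to $\cH_j$ is therefore standard Gaussian,
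independently of $t$, of the $\Phi_i$ and of the other levels. For the purposes of this proof only, continue an
abandoned run with private randomness and the correct conditional laws. Then $g$ has exactly the law $\nu$ at
every step. So each single run has the law of a genuine run, although different runs are dependent.

In a genuine run $U^TWU=I$, so the first stage abandons it only if $\norm{W-I}>\delta$. The second stage abandons
it with probability $e^{-\Omega(r)}$ per step, because $LT=o(r)$. By Lemma~\ref{lem:sol}(a), each run is good with
probability at least $1/4-o(1)\ge1/5$. The number of good runs is at most $R$ and has mean at least $R/5$. It is
therefore at least $R/10$ with probability at least $1/10$.

(S2) For $j\le L$, let $\cG_j$ be spanned by the columns of all the matrices $G_j$, over all batches and steps.
Its dimension is at most $KTr\le N/4$. The vector $h=A^Tg/\sqrt M$ is determined by $\omega$, the record and the
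action of each $X_j^T$ on $\cG_j$. With $\widetilde Q=A^TPA$, formula~\eqref{eq:recover} becomes
\[ w_s=h+\widetilde QV(V^T\widetilde QV)^{-1}(e_s-V^Th). \]

(S3) Given $X$ and $\omega$, the state of the simulation is a function of the record so far. It is thus enough to
bound the conditional density of each entry.

A recorded value of $\ln\tau$ lies in $[-\ln\kappa-1,1]$. Its Lebesgue density is at most $\sqrt M$, by Stirling's
formula for the $\chi^2$ density.

Next, let $z$ be uniform on the unit sphere of $\R^r$, and let $k\le2T$ be the number of rows of $\Phi_j$. Then
$\Phi_jz$ has density
\[ \frac{\Gamma(r/2)}{\pi^{k/2}\,\Gamma((r-k)/2)}\,\det(\Phi_j\Phi_j^T)^{-1/2}
 \big(1-\norm{\Phi_j^+t_j}^2\big)^{(r-k-2)/2} \]
at $t_j$. If the run is not abandoned, then $\norm{\Phi_j^+t_j}\le1/2$, and this density is at least
$(4\pi r)^{-k/2}(3/4)^{r/2}\ge e^{-r/2}$. The density of $t$ is at most $1$, as its covariance is at least $I/4$.
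Given $\Phi_jz=t_j$, the law of $z$ is the one from which $z_j$ was drawn. Hence the recorded
$(z_1,\ldots,z_{L+1})$ has density at most $e^{(L+1)r/2}$ with respect to the uniform measure.

As the reference measure for each entry, give mass $1/2$ to an empty entry, which marks an abandoned run, and mass
$1/2$ to the uniform measure. The density for one run and one step is then at most
\[ 4(\ln\kappa+2)\sqrt M\,e^{(L+1)r/2}\le e^{Lr}, \]
because $\ln(1/\delta)\le\ln\kappa\le\sqrt n$. The whole record has density at most
$e^{KRTLr}\le e^{LN^2}\le\eps^{-LN^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix the random numbers of a scheme with $T$ products. By Lemma~\ref{lem:rand} and Proposition~\ref{prop:count}, it
satisfies~\eqref{eq:acc} with probability at most $1/4+o(1)\le1/3$ over $X$, $W$ and $b$. The same bound holds after
averaging over the random numbers. A correct scheme would succeed with probability at least $1/2-o(1)$. Hence
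$T_{\rm rand}\ge2^{L/4}\ge e^{c\Lambda}$.
\end{proof}

The hard distribution does not depend on the method. So the bound also applies to methods that keep updating their
preconditioner, as those of~\cite{GG} do.

\begin{corollary}[Sequences of Systems]
Under the hypotheses of Theorem~\ref{thm:main}(iii), draw $X$ once. Then draw independent copies $(W_k,b_k)$ of
$(W,b)$, and put $Q_k=A^TW_kA$ for $k=1,2,\ldots$ Consider any method that carries at most $Bn^2$ bits from each
system $Q_kx=b_k$ to the next. If it uses fewer than $e^{c\Lambda}$ products on system $k$, then it
achieves~\eqref{eq:acc} there with probability at most $1/3$. This holds for every $k$, whatever work was spent on
the earlier systems.
\end{corollary}

\begin{proof}
Condition on the random numbers of the method and on $(W_i,b_i)$ for $i<k$. The string carried to system $k$ is then
a function of $X$, and the preceding proof applies.
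\end{proof}

\section{Conclusion}\label{sec:concl}

With $B$ bits per entry, a reusable preconditioner can reduce the cost of a system to
$\exp(O(\sqrt{\ln\kappa/B}))$ products. At the drift $\delta_*$, this exponent cannot be improved by more than a
constant factor. The optimum is attained by nesting the inverse action constrained update. Both bounds come from the
same balance: $L$ levels cost $2^{\Theta(L)}$ products, and each level needs $(n/L)^2$ numbers of $\ln\kappa/L$ bits.

The result has limits. The constants are large, we ran no numerical tests, and we have not analysed rounding errors
in the application of~\eqref{eq:rec}. The encoder has access to all of $Q$, which costs $n$ products once and needs
temporary workspace. Four cases remain open:
\begin{itemize}
\item For a constant drift, the two exponents differ by a factor $\ln\ln\kappa$.
\item For $B<1$, the matching lower bound is proved only for deterministic schemes. For randomized schemes we have
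 only the bound $\exp(c\sqrt{\ln\kappa})$ inherited from $B=1$.
\item The theorem does not determine the cost for $B<(\ln\ln\kappa)^2/\ln\kappa$.
\item The lower bounds need some drift, and we make no claim for $\delta=0$. Exact algebraic structure can help there,
 as it does over finite fields~\cite{EGGSV}.
\end{itemize}

\section{Appendix: The actions of a Wishart matrix}

We prove Lemma~\ref{lem:wish}. Put $f_i=\Xi u_i/\sqrt M$. These vectors are orthonormal, and $y_i=\Xi^Tf_i$. Let
$\Pi^f_s$ and $\Pi^u_s$ project onto the orthogonal complements of $f_1,\ldots,f_s$ and of $u_1,\ldots,u_s$,
respectively. We condition on the $f_i$ as well. We show by induction that, after step $s$, the block
$\Pi_s^f\,\Xi\,\Pi_s^u$ is a standard Gaussian matrix between these two complements. This is clear for $s=0$.

At step $s$, let $u'=Av'$. It lies outside the span of $u_1,\ldots,u_{s-1}$, because $A$ is injective. For $i<s$ we
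have $f_i^T\Xi u'=y_i^Tu'=0$. Moreover, $\Xi$ maps the span of the earlier $u_i$ into that of the earlier $f_i$. Hence
\[ \Xi u'=\big(\Pi^f_{s-1}\,\Xi\,\Pi^u_{s-1}\big)u' . \]
In a suitable basis, this is one column of the Gaussian block, multiplied by $\norm{\Pi^u_{s-1}u'}$. So
$\tau=\norm{\Xi u'}^2/M$ is $\norm{\Pi^u_{s-1}u'}^2/M$ times a $\chi^2_{M-s+1}$ variable.

This column determines $f_s$, and is independent of the other columns. The vector
$\Pi^u_sy_s=\Pi_s^u\,\Xi^Tf_s$ is one row of those other columns. It is therefore standard Gaussian on the complement of
$u_1,\ldots,u_s$. The rest of $y_s$ is fixed by
\[ U^Ty_s=\sqrt M\,[f_1,\ldots,f_s]^Tf_s=\sqrt M\,e_s . \]
Removing this row and this column leaves a standard Gaussian block, which completes the induction. The two laws found
above do not depend on the $f_i$, so they remain valid without conditioning on them. \qed

\end{document}
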